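# Public Coding Schemes for Securing Cyber-Physical Systems Against Strictly Causal Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Zhu, Pajic and Pappas proposed a secret coding matrix for exposing stealthy data injection. We show that a nonlinear code needs no secret. We consider detectable linear Gaussian systems with nondegenerate sensor noise and an exact real-valued channel. The attacker knows the code, the current state and all past signals, but sees neither the current sensor noise nor the current packet. An explicit invertible code, which each sensor can apply alone, bounds the injection and the estimation error by the residue in mean square. When actuators are also attacked, the error bound holds exactly under strong detectability. For sensor attacks on an exponentially unstable plant with a stabilizing linear controller, the worst-case probability of an undetected error of size $E$ is $\exp(-(\Lambda+o(1))\log^2E)$, with $\Lambda$ explicit. No memoryless scheme with bounded overhead and the same sensor groups has a larger exponent, even if it is secret and time-varying.

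## I. Introduction

Cyber-physical systems are commonly monitored through the residue of a state estimator. If the plant is unstable, an attacker who knows the model can make the estimation error diverge while barely changing that residue [2], [3].

Miao et al. [1] multiply the sensor outputs by a secret matrix $\Sigma$. Their main theorem concerns an injection designed offline for the uncoded system along an unstable eigenvector $v$. It asserts that the change of the residue diverges when $\Sigma Cv$ and $Cv$ have different directions. They treat attackers who learn $\Sigma$ heuristically, and they leave structured and distributed coding open.

Later defenses also rely on secrets or protected channels. Hu et al. [4] select channels to protect. Weerakkody and Sinopoli [5, Theorem 15] switch the system matrices secretly. They prove that an unbounded error bias forces an unbounded residue bias if the attacker reads neither inputs nor outputs; see also [6]. Huang et al. [7] generate time-varying coding matrices from a secret seed. Wolleswinkel and Ferrari [8] replace low-order bits by a keyed hash. At the price of a key and some distortion, their method also handles attackers who read the current packet, which ours does not.

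The closest keyless method is the algebraic manipulation detection (AMD) code of Cramer et al. [9], studied further in [10]. It detects additive tampering in a finite group by using private randomness and redundant symbols. Graves et al. [11] give keyless authentication for block codes on Gaussian channels. We borrow the AMD principle and the cubic polynomial of [9]. Our code, however, is a deterministic bijection with no tag, and its randomness is the sensor noise.

For attackers who cannot see the current noise sample or packet, we obtain the following results.

1. One fixed public code exposes every diverging sensor injection, in probability, for any grouping of the sensors (Theorem 1 and Lemma 2). This removes the secrecy, offline and eigenvector assumptions of [1] and gives a distributed scheme.
2. Under sensor and actuator attacks of arbitrary size, the residue bounds the error in mean square if and only if the plant is strongly detectable (Theorem 2).
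3. For sensor attacks under a stabilizing linear controller, we find the best decay of the probability of a large undetected error over all memoryless schemes with bounded overhead. The public code attains it. We obtain the exact exponent for exponentially unstable plants, and its order for marginally unstable plants with nondegenerate process noise (Theorems 3 and 4). We know of no earlier result of this kind, even for secret codes.

Section II sets up the model. Section III gives a condition on the code and its consequences, and Section IV constructs the code. Section V proves optimality. Examples and conclusions follow in Sections VI and VII.

## II. System and Attack Model

Norms are Euclidean unless marked, logarithms are natural, and $\rho(A)$ is the spectral radius. The letter $c$ denotes positive constants that may change between occurrences. They never depend on time, on the attack, or on the error level $E$.

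### A. Linear system and coding model

The plant is
$$x_{k+1}=Ax_k+Bu_k+B_au_k^a+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$. The centered Gaussian vectors $x_0$, $w_k\sim N(0,Q)$ and $v_k\sim N(0,R)$ are independent, and $R\succ0$. The actuator injection is $u_k^a$, so $B_a=0$ describes attacks on sensors only.

The sensors are divided into groups $g=1,\dots,G$ of sizes $p_g$, and $C_g$ consists of the rows of $C$ in group $g$. A *scheme* is a sequence of maps $\Phi_k$, each applying a Borel bijection of $\mathbb R^{p_g}$ to the current output of each group. Schemes are thus memoryless. They may depend measurably on a secret key that is independent of all other randomness. A scheme with no key is *public*.

With sensor injection $y_k^a$, the transmitted and decoded values are
$$Y_k=\Phi_k(y_k),\qquad \tilde y_k=\Phi_k^{-1}(Y_k+y_k^a).\tag{2}$$
Coding therefore has no effect when there is no attack.

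The estimator is
$$z_k=\tilde y_k-C\hat x_k,\qquad \hat x_{k+1}=A\hat x_k+Bu_k+Lz_k,\qquad \hat x_0=0,$$
where $A-LC$ is Schur stable, as for the usual steady-state Kalman predictor. The error $e_k=x_k-\hat x_k$ satisfies
$$e_{k+1}=Ae_k+B_au_k^a+h_k,\qquad h_k=w_k-Lz_k.\tag{3}$$

An alarm is raised when $z_k\notin\mathcal Z$. Here $\mathcal Z$ is a bounded Borel neighborhood of the origin, such as the ellipsoid of a $\chi^2$ detector. Let $\mathcal N_k$ be the event that there is no alarm before time $k$.

The input $u_k$ may be any measurable function of $\tilde y_0,\dots,\tilde y_k$. A *linear controller* has the form $u_k=U_1\hat x_k+U_2z_k$. It is *stabilizing* if $A+BU_1$ is Schur stable.

### B. Strictly causal injection attack model

Let $\mathcal F_k$ be generated by $x_0$, the entire process noise sequence, the attacker's independent randomness, and $(v_j,Y_j,\tilde y_j)_{j<k}$. An attack is *admissible* if $y_k^a$ is $\mathcal F_k$-measurable and $u_k^a$ is $\mathcal F_{k+1}$-measurable.

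Then $x_k$ and $\hat x_k$ are $\mathcal F_k$-measurable, while $v_k$ is independent of $\mathcal F_k$. Offline attacks are admissible. So are attacks that learn the code from earlier packets, as in [1, Section V].

## III. Public Coding of Sensor Outputs for Detecting Data Injection

### A. Limitations of linear and Lipschitz codes

For some plants no constant matrix helps. Take $A=2I$ and $C=Q=R=I$, so that the Kalman gain is a multiple of $I$. Coding by $\Sigma$ then only multiplies the changes of the error and of the residue by $\Sigma^{-1}$. A bounded residue change stays bounded.

For $p=2$, a quarter turn satisfies the direction condition of [1, Theorem 1]. That theorem therefore needs an additional hypothesis, and we do not use it.

The next lemma explains why our code is irregular and why we assume strict causality.

**Lemma 1.** *Let $B_a=0$, $Q\succ0$ and $\rho(A)>1$. In each case below, some attack keeps $\mathbb E\|z_k\|^2$ bounded while $\mathbb E\|e_k\|^2\to\infty$.*

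*(a) The scheme is public, $\Phi_k$ and $\Phi_k^{-1}$ are uniformly Lipschitz, and attacks must be admissible.*

*(b) The attacker reads $Y_k$ before choosing $y_k^a$. Either the scheme is public, or the scheme and the controller are both linear.*

*Proof.* In (a), the injection $\Phi_k(C\hat x_k)-\Phi_k(Cx_k)$ gives $\|z_k\|\le c\|v_k\|$. In (b), inject $\Phi_k(C\hat x_k)-Y_k$ in the public case and $-Y_k$ in the linear case. Both give $z_k=0$, the latter because $\hat x_k$ remains zero.

Let $\xi^*A=\lambda\xi^*$ with $\xi\ne0$ and $|\lambda|>1$. Then
$$\lambda^{-k}\xi^*e_k=\xi^*x_0+\sum_{j<k}\lambda^{-j-1}\xi^*(w_j-Lz_j).$$
The terms other than $\lambda^{-1}\xi^*w_0$ are together dominated by a finite random variable independent of $w_0$. Since $Q\succ0$, with positive probability $|\xi^*e_k|\ge|\lambda|^k$ for all $k\ge1$. ∎

### B. Detecting injections with a known code

For a bijection $\phi$ of $\mathbb R^d$, an offset $a\in\mathbb R^d$ and $\omega,\omega'\in\mathbb Z^d$, define
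$$V_a(\omega,\omega')=\operatorname{vol}\{y\in\omega+[0,1)^d:\lfloor\phi^{-1}(\phi(y)+a)\rfloor=\omega'\}.$$
This is the fraction of one unit cell that the offset moves into another.

**Definition 1.** A volume-preserving Borel bijection $\phi$ of $\mathbb R^d$ is a *feasible code* if $\|\phi(y)\|\le c(1+\|y\|)$ for all $y$, and
$$V_a(\omega,\omega')\le c(1+\|\omega\|+\|\omega'\|)^{-d}\quad\text{whenever }\omega\ne\omega'\text{ or }\|a\|_\infty\ge1.\tag{4}$$
A *feasible scheme* applies a fixed public feasible code to each group.

Section IV constructs a feasible code for every $d\ge1$. It does not depend on the plant.

**Theorem 1.** *Use a feasible scheme, and put $D_{g,k}=\|C_ge_k\|+\|y^a_{g,k}\|$. For every admissible attack, every $k$ and every $r\ge1$,*
$$\Pr(\|z_k\|\le r\mid\mathcal F_k)\le c\prod_{g=1}^G\min\{1,r/D_{g,k}\}^{p_g}.\tag{5}$$
*Consequently, for every $t>0$,*
$$\Pr\big(\|Ce_k\|+\|y_k^a\|>t(1+\|z_k\|)\mid\mathcal F_k\big)\le c/t,\tag{6}$$
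*and*
$$\mathbb E\|Ce_k\|^2+\mathbb E\|y_k^a\|^2\le c(1+\mathbb E\|z_k\|^2).\tag{7}$$

*Proof.* Condition on $\mathcal F_k$. The density of $v_k$ is at most $c\prod_ge^{-\|v_g\|}$, and each group's residue depends only on that group's noise. It therefore suffices to bound one factor. Write $d=p_g$, $\mu=C_gx_k$, $\hat y=C_g\hat x_k$, $a=y^a_{g,k}$ and $D=D_{g,k}$. We claim that
$$I:=\int e^{-\|y-\mu\|}\mathbf 1\{\|\phi^{-1}(\phi(y)+a)-\hat y\|\le r\}\,dy\le c\min\{1,r/D\}^d.$$
Since $I\le c$, we may assume $D>4(r+\sqrt d)$. Splitting the integral into cells gives
$$I\le c\sum_\omega e^{-\|\omega-\mu\|}\sum_{\|\omega'-\hat y\|\le r+\sqrt d}V_a(\omega,\omega').$$
The inner sum is at most one. Hence the terms with $\|\omega-\mu\|>D/4$ contribute at most $ce^{-D/8}\le cD^{-d}$.

In every other term, $\|\omega-\omega'\|+\|a\|\ge D/2>\sqrt d$, so (4) applies. If the term is nonzero, then $a=\phi(\tilde y)-\phi(y)$ for some points of the two cells. Thus $\|a\|\le c(1+\|\omega\|+\|\omega'\|)$, and the same bound holds for $D$. It follows that $V_a(\omega,\omega')\le cD^{-d}$. There are at most $cr^d$ choices of $\omega'$, which proves the claim and (5).

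The argument allows $r$ to be $\mathcal F_k$-measurable. Let $D_k=\|Ce_k\|+\|y_k^a\|$. Some group has $D_{g,k}\ge D_k/G$, so the right side of (5) is at most $cr/D_k$. If $D_k\le t$, the event in (6) is empty. Otherwise take $r=D_k/t$.

Finally, fix $t$ so that the right side of (6) is $1/2$. Then $\mathbb E[(1+\|z_k\|)^2\mid\mathcal F_k]\ge D_k^2/(2t^2)$, which gives (7). ∎

By (6), if $\|y_k^a\|\to\infty$ in probability, then so does $\|z_k\|$. Taking $t=k^2$ and applying the Borel–Cantelli lemma shows that an exponentially growing injection almost surely produces an exponentially growing residue. The attack-free residue is centered Gaussian with bounded covariance, so both conclusions also hold for the residue change studied in [1].

### C. When actuators are attacked as well

We use the strong detectability condition of Hautus [12]:
$$\xi\in\mathbb C^n,\quad|\lambda|\ge1,\quad C\xi=0,\quad(\lambda I-A)\xi\in\operatorname{im}B_a\quad\Longrightarrow\quad\xi=0.\tag{8}$$
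It holds automatically when $B_a=0$, because $A-LC$ is Schur stable.

**Theorem 2.** *If (8) holds, then under a feasible scheme every admissible attack satisfies*
$$\mathbb E\|e_k\|^2\le c\Big(1+\max_{j\le k+n}\mathbb E\|z_j\|^2\Big).$$
*If (8) fails, there is a deterministic attack that, under every scheme, keeps $\mathbb E\|z_k\|^2$ bounded and makes $\mathbb E\|e_k\|^2$ unbounded.*

*Proof.* Consider the classical recursion of geometric control,
$$\mathcal V_0=\mathbb R^n,\qquad \mathcal V_{i+1}=\{\xi\in\ker C:A\xi\in\mathcal V_i+\operatorname{im}B_a\}.$$
It decreases and is stationary at $\mathcal V=\mathcal V_n$. In finite dimension, seminorms with the same kernel are equivalent, so
$$\operatorname{dist}(\xi,\mathcal V_{i+1})\le c\big(\|C\xi\|+\operatorname{dist}(A\xi,\mathcal V_i+\operatorname{im}B_a)\big).$$
Applying this $n$ times along (3) gives
$$\operatorname{dist}(e_k,\mathcal V)\le c\sum_{j=k}^{k+n-1}(\|Ce_j\|+\|h_j\|).\tag{9}$$

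Since $A\mathcal V\subset\mathcal V+\operatorname{im}B_a$, there is a linear map $A_0:\mathcal V\to\mathcal V$ with $(A-A_0)\mathcal V\subset\operatorname{im}B_a$. By (8), every such map is Schur stable. If $0\ne b\in\mathcal V\cap\operatorname{im}B_a$, then $A_0+tbb^T$ would be such a map with arbitrarily large trace. Hence $\mathcal V\cap\operatorname{im}B_a=\{0\}$.

Choose a projection $\Pi$ onto $\mathcal V$ with $\Pi B_a=0$. Then
$$\Pi e_{k+1}=A_0\Pi e_k+\Pi A(I-\Pi)e_k+\Pi h_k,$$
and $\|(I-\Pi)e_k\|\le c\operatorname{dist}(e_k,\mathcal V)$. Sum this stable recursion and use (7), (9) and Minkowski's inequality. This proves the first claim.

Now let $(\lambda,\xi)$ violate (8), with $(\lambda I-A)\xi=B_a\upsilon$. Take $y_k^a=0$, so that the scheme has no effect. For deterministic $u^a$, the covariances are bounded and the mean error obeys $\bar e_{k+1}=(A-LC)\bar e_k+B_au_k^a$.

Put $u_k^a=\theta_k\lambda^k\upsilon$, where $\theta_k=1$ if $|\lambda|>1$ and $\theta_k=k$ if $|\lambda|=1$. The difference $\bar e_k-\theta_k\lambda^k\xi$ obeys a stable recursion with bounded input $-(\theta_{k+1}-\theta_k)\lambda^{k+1}\xi$. So $C\bar e_k$ is bounded and $\bar e_k$ is not. The real or imaginary part of $u^a$ is the required attack. ∎

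## IV. Algorithm to Compute a Feasible Code

List $\mathbb Z^d$ by increasing maximum norm, breaking ties lexicographically. For $m\ge1$, let $q_m$ be the least prime above $2^{m+1}$. Bertrand's postulate gives $q_m<2^{m+2}$, so these primes are distinct, and all are at least 5.

Cut the list into consecutive blocks $S_m$ with $q_m$ points each. Label the points of $S_m$ in order by $0,\dots,q_m-1$. The position of $\omega\in S_m$ in the whole list is comparable both to $q_m$ and to $(1+\|\omega\|)^d$. Hence
$$q_m/c\le(1+\|\omega\|)^d\le cq_m\qquad(\omega\in S_m).\tag{10}$$

The code keeps the fractional part of a measurement and uses it to permute the integer part within its block.

**Algorithm 1: Encoding a measurement**

**Input:** $y=\omega+f$, with $f\in[0,1)^d$ and $\omega\in S_m$ of label $i$.

1. Set $q=q_m$, $M=q(q-1)$ and $t=t_m(f_1):=\lfloor Mq^2f_1\rfloor\bmod M$.
2. Set $\kappa=1+(t\bmod(q-1))$ and $\beta=t\bmod q$.
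3. Let $\pi_t(\omega)$ be the point of $S_m$ with label $\kappa i+\kappa^3+\beta^2\bmod q$.

**Return:** $\phi(y)=\pi_t(\omega)+f$.

**Lemma 2.** *For every $d\ge1$, Algorithm 1 defines a feasible code.*

*Proof.* The output determines $m$ and $f$, hence $\kappa$ and $\beta$. Since $\kappa\ne0$ in $\mathbb F_q$, the map $\pi_t$ is a permutation. So $\phi$ is a bijection. It is a translation on each of countably many boxes and therefore preserves volume. The growth bound follows from (10).

To prove (4), fix $a$, $\omega\in S_m$ and $\omega'\in S_{m'}$. Write $q',M'$ for the parameters of block $m'$. Let $f$ be uniform on $[0,1)^d$, and put
$$t=t_m(f_1),\quad t'=t_{m'}(f_1+a_1),\quad X=\pi_t(\omega),\quad X'=\pi_{t'}(\omega').$$
Each of $t,t'$ is uniform. By the Chinese remainder theorem, $t\mapsto(\kappa,\beta)$ is a bijection onto $\mathbb F_q^\times\times\mathbb F_q$.

The event measured by $V_a(\omega,\omega')$ is $X'=X+b$, where $b=\lfloor f+a\rfloor$. The vector $b$ takes at most $2^d$ values, all nonzero if $\|a\|_\infty\ge1$. For each value, at most $\min(q,q')$ pairs $(s,s')\in S_m\times S_{m'}$ satisfy $s'=s+b$. We will show that
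$$\Pr(X=s,\ X'=s')\le\frac{20}{qq'}\quad\text{if }\omega\ne\omega'\text{ or }s\ne s'.\tag{11}$$
This gives $V_a(\omega,\omega')\le20\cdot2^d/\max(q,q')$, and (4) follows from (10).

*Different blocks.* By symmetry assume $q<q'$. The shifts $f_1\mapsto f_1+j/q'^2$, for $0\le j<q'^2$, leave $t'$ unchanged. Since $q$ and $q'$ are coprime, they move $q^2f_1\bmod1$ through $q'^2$ equally spaced points. At most $q'^2/M+1\le2q'^2/M$ of these give any prescribed value of $t$. Averaging over the shifts shows that each value of $(t,t')$ has probability at most $2/(MM')$.

For each $\kappa$, at most two values of $\beta$ give $X=s$. So at most $2M/q$ values of $t$ give $X=s$, and likewise for $t'$. The probability in (11) is thus at most $8/(qq')$.

*The same block.* Now $t'-t\bmod M$ takes at most two values. Each fixes $\beta'-\beta\bmod q$ and leaves at most two integer values of $\kappa'-\kappa$. Hence $(\kappa',\beta')=(\kappa+\alpha,\beta+\alpha')$ for one of at most four fixed pairs $(\alpha,\alpha')\in\mathbb F_q^2$.

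Fix one pair. Let $i,i'$ be the labels of $\omega,\omega'$, and identify $s,s'$ with their labels. The equation $X=s$, and its difference from $X'=s'$, read
$$\kappa i+\kappa^3+\beta^2=s,$$
$$3\alpha\kappa^2+(3\alpha^2+i'-i)\kappa+2\alpha'\beta=s'-s-\alpha i'-\alpha^3-\alpha'^2.$$

- If $\alpha'\ne0$, the second equation makes $\beta$ a polynomial of degree at most two in $\kappa$. The first then has degree exactly three or four, so there are at most four solutions.
- If $\alpha'=0$ and $(\alpha,i'-i)\ne(0,0)$, the second equation allows at most two values of $\kappa$. Each allows at most two values of $\beta$.
- If $\alpha=\alpha'=0$ and $i=i'$, a solution requires $s=s'$, which (11) excludes.

So at most 16 values of $t$ contribute, and $16/M\le20/q^2$. ∎

**Remark 1.** Once the block and label are known, encoding and decoding take a constant number of operations on integers of $O(d\log(2+\|y\|))$ bits. The code is discontinuous and reads $f_1$ at scale $q^{-4}$. As in [1], our theorems concern real values sent over an exact channel. We do not claim them for a fixed quantizer or a noisy analog link.

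## V. Comparison with Secret Time-Varying Coding Schemes

In this section $B_a=0$ and $\ell=\log E$. We measure a scheme by
$$\mathcal P(E)=\sup_{\text{admissible attacks}}\ \sup_k\ \Pr(\|e_k\|\ge E,\ \mathcal N_k).$$

**Definition 2.** A scheme has *bounded overhead* if there is a constant $\gamma$ such that every group encoder $\phi$, at every time and for every key, satisfies
$$\|\phi(y)\|\le\gamma(1+\|y\|),\qquad \operatorname{vol}\phi(S)\ge\operatorname{vol}(S)/\gamma$$
for all $y$ and all Borel sets $S$.

These conditions limit the dynamic range and the compression of the encoder. Feasible schemes satisfy them. So do secret time-varying coding matrices with uniformly bounded norms and inverse norms.

### A. The probability of hiding an error trajectory

For $\xi\in\mathbb C^n$, define
$$\operatorname{cost}(\xi)=\sum_gp_g\log\max\{1,\|C_g\xi\|\}.$$
Set $e_j=0$ for $j<0$.

**Lemma 3.** *Under a feasible scheme and any admissible attack, for all $k$, $T$ and $X$,*
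$$\Pr\Big(\mathcal N_k,\ \sum_{j=1}^T\operatorname{cost}(e_{k-j})\ge X\Big)\le c^Te^{-X}.$$

*Proof.* Since $\mathcal Z$ is bounded, (5) gives
$$\mathbb E[e^{\operatorname{cost}(e_j)}\mathbf 1\{z_j\in\mathcal Z\}\mid\mathcal F_j]\le c,$$
where we may take $c\ge1$. By successive conditioning, the product of these variables over $\max(0,k-T)\le j<k$ has expectation at most $c^T$. Apply Markov's inequality. ∎

The converse applies, along a whole trajectory, the random-offset attack known from lower bounds for AMD codes [10].

**Lemma 4.** *Fix a scheme with bounded overhead and a stabilizing linear controller. There is $\epsilon>0$ with the following property. For every deterministic real trajectory $\eta_{k+1}=A\eta_k+\bar w_k$ with $\|\eta_0\|\le\epsilon$, and every $T$, some deterministic injection achieves*
$$\Pr(\mathcal N_T,\ \|e_T-\eta_T\|\le1)\ge c^{-T-1}\prod_{k<T}e^{-\operatorname{cost}(\eta_k)}\Pr(\|w_k-\bar w_k\|\le\epsilon).$$

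*Proof.* Put $\delta_k=e_k-\eta_k$, so that
$$\delta_{k+1}=(A-LC)\delta_k+(w_k-\bar w_k)-L(z_k-C\delta_k).$$
Say that step $k$ succeeds if
$$\|v_k\|\le1,\qquad \|w_k-\bar w_k\|\le\epsilon,\qquad \|z_k-C\delta_k\|\le\epsilon.$$

Suppose that $\|x_0\|\le\epsilon$ and all steps before $k$ succeed. Stability gives $\|\delta_j\|\le c\epsilon$ for $j\le k$ and $\|z_j\|\le c\epsilon$ for $j<k$. Fix $\epsilon$ so small that this implies $\mathcal N_k$ and $\|\delta_k\|\le1$.

Since $A+BU_1$ is Schur stable, we also have $\|\hat x_k\|\le c$. If $\|v_k\|\le1$, it follows that $\|Y_{g,k}\|\le c\max\{1,\|C_g\eta_k\|\}$.

The third requirement of step $k$ is $Y_k+y_k^a\in\Phi_k(\mathcal B)$, where $\mathcal B$ is the ball of radius $\epsilon$ about $C(\hat x_k+\delta_k)$. This ball contains a product of group balls of radius $\epsilon/\sqrt G$. By Definition 2, $\Phi_k(\mathcal B)$ has volume at least $1/c$ and lies within distance $c$ of the origin.

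Draw the $y^a_{g,k}$ independently and uniformly from centered balls of radii $c'\max\{1,\|C_g\eta_k\|\}$. For a large constant $c'$, the product of these balls contains $\Phi_k(\mathcal B)-Y_k$. Given the key, the successful past, $w_k$, and $v_k$ with $\|v_k\|\le1$, the third requirement therefore has probability at least $c^{-1}e^{-\operatorname{cost}(\eta_k)}$.

Multiplying over the steps proves the bound for this random injection. The injection is independent of the key and the noises, so some realization of it does at least as well. ∎

For the upper bounds we follow the error backward in time. Let $\mathcal U\subset\mathbb C^n$ be the sum of the generalized eigenspaces of $A$ with $|\lambda|\ge1$. Let $\Pi_u$ be the spectral projection onto $\mathcal U$, and let $\Pi_s=I-\Pi_u$. Negative powers of $A$ are taken on $\mathcal U$.

The pair $(A|_{\mathcal U},C)$ is observable. Indeed, if $CA^j\xi=0$ for all $j\ge0$, then $A^j\xi=(A-LC)^j\xi\to0$, which on $\mathcal U$ forces $\xi=0$.

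Put $h_{-1}=x_0$ and $h_j=0$ for $j<-1$. With $\zeta=\Pi_ue_k$, equation (3) gives, for $j\ge0$,
$$e_{k-j}=A^{-j}\zeta-\sum_{i=1}^jA^{i-j-1}\Pi_uh_{k-i}+\sum_{i>j}A^{i-j-1}\Pi_sh_{k-i}.\tag{12}$$

### B. When the plant is exponentially unstable

Assume $\rho(A)>1$. Let $N$ be the least common multiple of the orders of all roots of unity that are ratios of nonzero eigenvalues of $A$. Generically $N=1$. Passing to $A^N$ is the usual reduction to nondegenerate linear recurrences. Define
$$\operatorname{wt}(\xi)=\sum_{s=0}^{N-1}\sum_gp_g\mathbf 1\{C_gA^s\xi\ne0\},$$
$$\Lambda=\min\left\{\frac{\operatorname{wt}(\xi)}{2\log|\nu|}:\ A^N\xi=\nu\xi,\ \xi\ne0,\ |\nu|>1\right\}.\tag{13}$$

By observability, every eigenvector of $A^N$ in $\mathcal U$ has weight at least one, so $\Lambda>0$. If $N=G=1$, then $\Lambda=p/(2\log\rho(A))$. If $N=1$ and each sensor codes alone, the weight counts the sensors that see the mode, as in the security index of [13].

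We use Szemerédi's theorem [14] in the following form. For every $n$ and $\varepsilon>0$ there is $W$ such that every subset of $\{0,\dots,W-1\}$ with more than $\varepsilon W$ elements contains an $n$-term arithmetic progression with positive step.

**Lemma 5.** *There is a constant $H$ such that, as $E\to\infty$, uniformly over $\zeta\in\mathcal U$ with $\|\zeta\|\ge E/2$,*
$$\sum_{1\le j\le H\ell}\operatorname{cost}(A^{-j}\zeta)\ge(\Lambda-o(1))\ell^2.$$

*Proof.* Let $F=A^N|_{\mathcal U}$. For $\sigma=(g,s)$ with $0\le s<N$, put
$$p_\sigma=p_g,\qquad C_\sigma=C_gA^s,\qquad O_\sigma(\xi)=\max_{0\le i<n}\|C_\sigma F^i\xi\|.$$
By Cayley–Hamilton, the kernel of the seminorm $O_\sigma$ is $F$-invariant. So every fixed polynomial in $F$ is a bounded operator for $O_\sigma$. This includes the spectral projections $P_\nu$ of $F$.

*Step 1: enough outputs see the trajectory.* Choose $\nu$ with $\|P_\nu\zeta\|\ge E/c$, and let $d_\nu$ be the least weight of an eigenvector for $\nu$.

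Suppose a set $I'$ of pairs has $\sum_{\sigma\in I'}p_\sigma<d_\nu$. The common kernel in $\operatorname{im}P_\nu$ of the $O_\sigma$ with $\sigma\notin I'$ is invariant and contains no eigenvector. It is therefore zero. Hence $\max_{\sigma\notin I'}O_\sigma\ge\delta\|\cdot\|$ on $\operatorname{im}P_\nu$, with one $\delta>0$ for the finitely many choices of $I'$ and $\nu$.

It follows that the set $I=\{\sigma:O_\sigma(P_\nu\zeta)\ge\delta\|P_\nu\zeta\|\}$ satisfies $\sum_{\sigma\in I}p_\sigma\ge d_\nu$. From
$$P_\nu\zeta=\sum_{i<n}\binom li\nu^{l-i}(F-\nu)^iP_\nu F^{-l}\zeta$$
we obtain
$$O_\sigma(F^{-l}\zeta)\ge\frac{E}{c\,l^n|\nu|^l}\qquad(\sigma\in I,\ l\ge1).\tag{14}$$

*Step 2: they see it at most times.* Fix $\varepsilon\in(0,1)$ and take $W$ from Szemerédi's theorem. By the choice of $N$, for each integer $b\ge1$ the map $z\mapsto z^b$ is injective on the spectrum of $F$. Its derivative there is nonzero. Hermite interpolation then shows that every integer power of $F$ is a polynomial in $F^b$.

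Suppose $C_\sigma F^{i_0+tb}\xi=0$ for $0\le t<n$. Cayley–Hamilton extends this to all $t\ge0$, and hence $O_\sigma(\xi)=0$. Comparing seminorms gives
$$\max_{0\le t<n}\|C_\sigma F^{i_0+tb}\xi\|\ge\delta'O_\sigma(\xi)\qquad(\xi\in\mathcal U).$$
One $\delta'>0$ serves for all $\sigma$ and all progressions in $\{0,\dots,W-1\}$. Thus the indices $i<W$ with $\|C_\sigma F^i\xi\|<\delta'O_\sigma(\xi)$ contain no $n$-term progression. There are at most $\varepsilon W$ of them.

*Step 3: summation.* Apply Step 2 and (14) to $\xi=F^{-mW}\zeta$ for $1\le m\le H\ell/(NW)$. We have $C_\sigma F^i\xi=C_gA^{-j}\zeta$ with $j=(mW-i)N-s$. Distinct triples $(m,i,s)$ give distinct $j\in[1,H\ell]$. The sum in the lemma is therefore at least
$$(1-\varepsilon)d_\nu W\sum_m\big(\ell-mW\log|\nu|-O(\log\ell)\big)_+
=(1-\varepsilon)d_\nu\ell^2\Big(\int_0^{H/N}(1-t\log|\nu|)_+\,dt-o(1)\Big).$$

Choose $H/N$ larger than $\Lambda$ and than every $1/\log|\nu|$ with $|\nu|>1$. The integral is $1/(2\log|\nu|)$ if $|\nu|>1$, and $H/N$ if $|\nu|=1$. In both cases its product with $d_\nu$ is at least $\Lambda$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

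**Theorem 3.** *Let $B_a=0$ and $\rho(A)>1$, and fix the sensor groups. As $E\to\infty$, the following hold.*

*(a) With any controller, a feasible scheme satisfies*
$$\mathcal P(E)\le\exp\big(-(\Lambda-o(1))\log^2E\big).$$

*(b) With a stabilizing linear controller, every scheme with bounded overhead satisfies*
$$\mathcal P(E)\ge\exp\big(-\Lambda\log^2E-O(\log E)\big),$$
*even if only deterministic offline injections are allowed.*

*Proof.* (a) Fix an attack and a time $k$, and let $T=\lfloor H\ell\rfloor$. Let $\mathcal G$ be the event that $\|x_0\|\le\ell^2$ and $\|w_{k-i}\|\le i\ell^2$ for $1\le i\le k$. Gaussian tail bounds give $\Pr(\mathcal G^c)\le ce^{-\ell^4/c}$.

On $\mathcal G\cap\mathcal N_k$ we have $\|h_{k-i}\|\le ci\ell^2$. Negative powers of $A$ on $\mathcal U$ grow at most polynomially, and $A^i\Pi_s$ decays exponentially. So (12) gives $\|e_{k-j}-A^{-j}\zeta\|\le\ell^c$ for $0\le j\le T$. In particular, $\|e_k\|\ge E$ implies $\|\zeta\|\ge E/2$ for large $E$.

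The cost satisfies
$$|\operatorname{cost}(\xi)-\operatorname{cost}(\xi')|\le p\log(1+\|C\|\,\|\xi-\xi'\|).$$
Replacing $A^{-j}\zeta$ by $e_{k-j}$ in Lemma 5 therefore loses only $O(\ell\log\ell)$. By Lemma 3,
$$\Pr(\|e_k\|\ge E,\ \mathcal N_k)\le ce^{-\ell^4/c}+c^Te^{-(\Lambda-o(1))\ell^2},$$
uniformly in $k$ and the attack.

(b) Let $(\nu,\xi)$ attain (13), scaled so that $\|\xi\|$ is the $\epsilon$ of Lemma 4. Let $l_*$ be the least integer with $\epsilon|\nu|^{l_*}\ge2(E+1)$, and put $T=Nl_*$. For $\eta_0$ equal to the real or the imaginary part of $\xi$, the trajectory $\eta_k=A^k\eta_0$ has $\|\eta_T\|\ge E+1$.

Since $\|C_g\eta_{lN+s}\|\le|\nu|^l\|C_gA^s\xi\|$,
$$\sum_{k<T}\operatorname{cost}(\eta_k)\le\operatorname{wt}(\xi)\sum_{l<l_*}(l\log|\nu|+c)=\Lambda\ell^2+O(\ell).$$
Apply Lemma 4 with $\bar w_k=0$. ∎

Without coding, the injection $-C\eta_k$ gives $z_k-C\delta_k=v_k$ in the proof of Lemma 4. Each step then succeeds with constant probability, so $\mathcal P(E)\ge E^{-c}$.

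### C. When the plant is marginally unstable

**Theorem 4.** *Let $B_a=0$, $\rho(A)=1$ and $Q\succ0$. Let $J$ be the size of the largest Jordan block on the unit circle, and put*
$$\Psi(E)=E^{1/J}(\log E)^{1-1/(2J)}.$$
*For large $E$, a feasible scheme satisfies $\mathcal P(E)\le e^{-\Psi(E)/c}$. With a stabilizing linear controller, every scheme with bounded overhead satisfies $\mathcal P(E)\ge e^{-c\Psi(E)}$.*

*Proof.* Let $T=\lceil(E^2/\ell)^{1/(2J)}\rceil$. Then $T^J\sqrt\ell\asymp E$ and $T\ell\asymp\Psi(E)$.

*Upper bound.* We first show that, for every $\zeta\in\mathcal U$, at least $T/c$ indices $1\le j\le T$ satisfy $\|CA^{-j}\zeta\|\ge\|\zeta\|/c$.

Choose a spectral projection $P_\lambda$ of $A$ with $\|P_\lambda\zeta\|\ge\|\zeta\|/n$. The function $\psi(j)=\lambda^jA^{-j}P_\lambda\zeta$ is a polynomial of degree less than $n$, and $\|\psi(j)\|\le c\|A^{-j}\zeta\|$. For each $1\le i\le T/(2n)$, the identity
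$$\sum_{t=0}^n(-1)^t\binom nt\psi(ti)=0$$
gives some $j\in\{i,2i,\dots,ni\}$ with $\|\psi(j)\|\ge2^{-n}\|\psi(0)\|$. By observability, one of $j,\dots,j+n-1$ is an index of the required kind. Each index arises from at most $n^2$ values of $i$, which proves the claim.

For a small constant $\theta>0$, let $\mathcal G$ be the event
$$\|x_0\|^2+\sum_{i=1}^{\min(T,k)}\|w_{k-i}\|^2\le\theta^2T\ell,\qquad \|w_{k-i}\|^2\le\theta^2i\ell\quad(T<i\le k).$$
Chernoff's bound gives $\Pr(\mathcal G^c)\le c^Te^{-\theta^2T\ell/c}$ for large $E$.

We have $\|A^{-i}\Pi_u\|\le ci^{J-1}$ for $i\ge1$. On $\mathcal G\cap\mathcal N_k$, (12) and Cauchy–Schwarz therefore give, for $0\le j\le T$,
$$\|e_{k-j}-A^{-j}\zeta\|\le cT^J(\theta\sqrt\ell+1)+c\sqrt{T\ell}\le c\theta E+o(E).$$
These constants do not depend on $\theta$. Fix $\theta$ small enough. If also $\|e_k\|\ge E$, the claim then yields at least $T/c$ indices with $\|Ce_{k-j}\|\ge E/c$. Their total cost is at least $T\ell/c$, and Lemma 3 completes the upper bound.

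*Lower bound.* Since $\|A^j\|\asymp(1+j)^{J-1}$, some coordinate vector $\xi$ satisfies $\sum_{j<T}\|\xi^{\mathsf T}A^j\|\ge T^J/c$. Take $\eta_0=0$, and let $\bar w_k$ have norm $c'\sqrt\ell$ and maximize $\xi^{\mathsf T}A^{T-1-k}\bar w_k$.

For a large constant $c'$, we get $\|\eta_T\|\ge E+1$, while $\|\eta_k\|\le cE$ for all $k\le T$. Since $Q\succ0$, every factor of the product in Lemma 4 is at least $e^{-c\ell}$. ∎

**Remark 2.** The upper bounds use feasibility only through (5), so they also hold for suitable secret matrices of the type considered in [1]. For each group and time, independently draw $\Sigma^{-1}$ as a Haar orthogonal matrix times a scalar uniform on $[1,2]$.

In the notation of Theorem 1, $\Sigma^{-1}a$ has density at most $c\|a\|^{-d}$ and norm at most $2\|a\|$. If $\|a\|\ge D/4$, the density bound gives the required factor in (5). Otherwise a residue of norm at most $r$ requires $\|v_g\|\ge D/4-r$, and the noise tail gives it. Fresh secret matrices are therefore optimal too, and Algorithm 1 matches them without a key.

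## VI. Illustrative Examples

The values of $\mathcal P(E)$ below are for sensor attacks and a stabilizing linear controller.

### A. A single sensor

Let $A=2$ and $B=C=1$. No constant coding matrix helps. Algorithm 1 gives
$$\log\mathcal P(E)\sim-\frac{\log^2E}{2\log2}.$$

Its first block is $(0,-1,1,-2,2)$, with $q=5$. For $y=1.3142$ we get $i=2$, $t=17$ and $\kappa=\beta=2$. The new label is $16\bmod5=1$, so the sensor sends $-1+0.3142=-0.6858$.

### B. Sensor groups and periodic modes

Let $A=\operatorname{diag}(2,4)$, with one sensor on the first state and three on the second. Joint coding gives $\Lambda=1/\log2$, attained by the faster mode. Separate coding gives $\Lambda=1/(2\log2)$, attained by the slower mode, which fewer sensors see.

Next let $A=\begin{bmatrix}0&2\\2&0\end{bmatrix}$ and $C=\begin{bmatrix}1&0\end{bmatrix}$. Then $N=2$ and $\Lambda=1/(4\log2)$. The error can be invisible at every second step, so the exponent is half of what the eigenvectors of $A$ alone would suggest.

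### C. The plant of Miao et al.

The plant in [1, Section VI] has eigenvalues $0.8$ and $1$, and its matrix $C$ is invertible. Condition (8) holds with $B_a=B$, so Theorem 2 covers admissible joint attacks of any size. For $Q\succ0$, Theorem 4 gives
$$\mathcal P(E)=\exp\big(-\Theta(E\sqrt{\log E})\big),$$
whether the two sensors apply Algorithm 1 jointly or separately.

## VII. Conclusion

Against strictly causal injection over an exact real-valued channel, nondegenerate sensor noise can replace the secret coding matrix. One public code bounds the error by the residue for every strongly detectable plant. For sensor attacks on exponentially unstable plants with a stabilizing linear controller, it attains the best exponent among memoryless schemes with bounded overhead and the same sensor groups. The corresponding optima for fixed quantizers and for encoders with memory remain open.

## References

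[1] F. Miao, Q. Zhu, M. Pajic and G. J. Pappas, "Coding schemes for securing cyber-physical systems against stealthy data injection attacks," *IEEE Trans. Control of Network Systems*, 2017; arXiv:1605.08962.

[2] Y. Mo and B. Sinopoli, "False data injection attacks in control systems," *First Workshop on Secure Control Systems*, 2010.

[3] C. Kwon, W. Liu and I. Hwang, "Security analysis for cyber-physical systems against stealthy deception attacks," *American Control Conference*, 2013.

[4] L. Hu, Z. Wang, Q.-L. Han and X. Liu, "State estimation under false data injection attacks: Security analysis and system protection," *Automatica*, vol. 87, pp. 176–183, 2018.

[5] S. Weerakkody and B. Sinopoli, "A moving target approach for identifying malicious sensors in control systems," arXiv:1609.09043.

[6] P. Griffioen, S. Weerakkody and B. Sinopoli, "A moving target defense for securing cyber-physical systems," arXiv:1902.01423.

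[7] J. Huang, M. M. Polycarpou, W. Yang, F. Li and Y. Tang, "Secure distributed consensus estimation under false data injection attacks: A defense strategy based on partial channel coding," arXiv:2511.00963.

[8] B. Wolleswinkel and R. Ferrari, "Quantifying control performance loss for a least significant bits authentication scheme," arXiv:2604.05706.

[9] R. Cramer, Y. Dodis, S. Fehr, C. Padró and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," *EUROCRYPT*, 2008.

[10] M. B. Paterson and D. R. Stinson, "Combinatorial characterizations of algebraic manipulation detection codes involving generalized difference families," arXiv:1506.02711.

[11] E. Graves, A. Beemer, J. Kliewer, O. Kosut and P. Yu, "Keyless authentication for AWGN channels," arXiv:2111.06386.

[12] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra and its Applications*, vol. 50, pp. 353–368, 1983.

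[13] Z. Tang, M. Kuijper, M. Chong, I. Mareels and C. Leckie, "Linear system security – detection and correction of adversarial attacks in the noise-free case," arXiv:1711.05400.

[14] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arithmetica*, vol. 27, pp. 199–245, 1975.
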